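\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[round]{natbib}

\newcommand{\G}{\mathbf{G}}
\newcommand{\Z}{\mathbf{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cone}{\mathcal{C}}
\newcommand{\CCIF}{\mathrm{CCIF}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}

\title{The sample size threshold for the causal Dantzig rate in linear structural
equation models with hidden variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Data from two environments can reveal direct causal effects even if confounders are
never observed. \citet{RBM} proved that the regularized causal Dantzig estimates $s$
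nonzero effects among $p$ with $\ell_q$-error of order $s^{1/q}\sqrt{\log(p)/n}$. If
only the population causal cone invertibility factor is bounded from below, their
guarantee needs $n\gtrsim s^2\log p$ observations. We determine, up to logarithmic
factors, the sample size at which this rate becomes attainable. It depends on the
largest eigenvalue $\phi$ of the Gram matrices, which grows with the strength of hidden
confounding. For $1\le\phi\le s$ the threshold is $s\phi\log p$ if $q\ge2$ and
$s^{2/q}\phi^{2-2/q}\log p$ if $q\le2$. Above it, a sequence of convex programs attains
the rate, even if the difference of the Gram matrices is indefinite or singular. Below
it, no estimator does. With three environments the quadratic requirement turns out to be
necessary for every $q$. If one of two environments is observational, $s\log p$
observations suffice for the $\ell_1$-rate under arbitrary confounding.
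\end{abstract}

\section{Introduction}

Regression does not recover causal effects when hidden variables act on both the
response and its causes. Heterogeneous data offer a way out. Invariant causal prediction
\citep{PBM} searches for conditional distributions that agree in all environments. The
causal Dantzig of \citet{RBM} uses that, under additive interventions, the inner
products between the covariates and the causal residual agree. This survives hidden
confounding and gives a linear system for the causal coefficients. Its matrix $\G$ is a
difference of two Gram matrices.

The main high-dimensional result of \citet[Theorem~4]{RBM} bounds the $\ell_q$-error of
the regularized causal Dantzig by a multiple of
\begin{equation}\label{eq:rate}
 r_n:=\frac{s^{1/q}}{\kappa}\sqrt{\frac{\log p}{n}} .
\end{equation}
Here $s$ of the $p$ covariates are direct causes, $n$ is the smaller of the two sample
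sizes, and $\kappa$ is the causal cone invertibility factor of the empirical version of
$\G$. Two questions remain.
\begin{enumerate}[(i)]
\item The empirical factor is random. It is known to be close to the population factor
only for $n\gtrsim s^2\log(p)/\kappa^2$. Can \eqref{eq:rate}, with $\kappa$ the
population factor, be reached from fewer observations?
\item The bound comes without a converse. Which features of the model force a large
sample, whatever the estimator?
\end{enumerate}
We answer both. Let $\phi\ge1$ bound the eigenvalues of the Gram matrices, and put
\begin{equation}\label{eq:threshold}
 \bar q:=\min(q,2),\qquad D:=s^{2/\bar q}\min(\phi,s)^{2-2/\bar q},\qquad
 n^*:=\frac{D\log p}{\kappa^2}.
\end{equation}
We construct an estimator with error of order $r_n$ once $n\gtrsim n^*\log^6n$.
Conversely, for $n\ge s\log(p)/\kappa^2$ and $p\ge s^3$, every estimator has worst-case
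error at least of order $r_n(1+\sqrt{n^*/n})$. Table~\ref{tab} lists the resulting
thresholds.

\begin{table}[ht]
\centering
\begin{tabular}{lll}
\hline
Setting & Sample size & Reference\\
\hline
Earlier sufficient condition, any $q$ & $s^2$ & \citet{RBM}\\
\hline
Two environments, $2\le q\le\infty$ & $s\phi$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
Two environments, $1\le q\le2$ & $s^{2/q}\phi^{2-2/q}$ & Theorems~\ref{thm:main} and~\ref{thm:lower}\\
Two environments, one observational, $q=1$ & $s$ & Theorems~\ref{thm:obs} and~\ref{thm:lower}\\
Three environments, any $q$ & $s^2$ & Proposition~\ref{prop:three}\\
\hline
\end{tabular}
\caption{Sample size at which the rate \eqref{eq:rate} becomes attainable, for fixed
$\kappa$ and $1\le\phi\le s$. Logarithmic factors are omitted.}\label{tab}
\end{table}

\subsection{Setting and notation}

In environment $e\in\{1,2\}$ we observe at least $n$ i.i.d.\ copies of a row vector
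$X^e\in\R^p$ and a response $Y^e=X^e_{p+1}$. The two samples are independent. The
motivating model is the linear structural equation model (SEM)
\[
 X^e_k\leftarrow\sum_{l\ne k}A_{k,l}X^e_l+\eta^0_k+\delta^e_k,\qquad k=1,\dots,p+1 .
\]
The noise $\eta^0$ is centered, and dependence among its entries represents hidden
variables. The \emph{additive intervention} $\delta^e$ is uncorrelated with $\eta^0$ and
has $\delta^e_{p+1}=0$. The target is $\beta^0=(A_{p+1,k})_{k\le p}$. We write
\[
 \Sigma^e=\E[(X^e)^\top X^e],\quad \Sigma=\Sigma^1+\Sigma^2,\quad
 \G=\Sigma^1-\Sigma^2,\quad \Z=\E[(X^1)^\top Y^1]-\E[(X^2)^\top Y^2],
\]
and mark empirical versions by hats. In this model $\Z=\G\beta^0$, which is called
inner-product invariance \citep[Proposition~1]{RBM}. Our upper bounds use no other
property of the SEM.

\begin{assumption}\label{ass}
\begin{enumerate}[(a)]
\item $\Z=\G\beta^0$, and $\beta^0$ vanishes outside a nonempty set $S$.
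\item $\Sigma^1,\Sigma^2$ are positive definite, $\max_k\Sigma_{kk}\le1$, and
$\sum_e\E(Y^e-X^e\beta^0)^2\le\sigma^2$ for a known $\sigma>0$.
\item Every linear combination $W$ of the entries of $(X^e,Y^e)$ satisfies
$\|W\|_{\psi_2}\le K(\E W^2)^{1/2}$, where $\|\cdot\|_{\psi_2}$ is the subgaussian norm
and $K\ge2$ is a fixed constant.
\end{enumerate}
\end{assumption}
The bound on $\Sigma_{kk}$ only fixes the unit of the covariates. Part (c) holds for the
Gaussian data considered by \citet{RBM}.

Let $\|u\|_\Sigma=(u^\top\Sigma u)^{1/2}$, let $B_q$ be the unit $\ell_q$-ball, and let
$B_\Sigma=\Sigma^{1/2}B_2$ be the ellipsoid with support function $\|\cdot\|_\Sigma$. By
(b) we have $\|u\|_\Sigma\le\|u\|_1$, $B_\Sigma\subset B_\infty$ and $|\G_{kl}|\le1$.

\subsection{Relation to other work}

The causal Dantzig adapts the Dantzig selector \citep{CT07}, and its analysis adapts the
cone invertibility factor of \citet{YZ}. Later work treats it as a generalized method of
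moments \citep{Long}, adds further sources of moment equations \citep{RGR}, or turns to
other criteria and to robust prediction \citep{Wang,ZMT,Ber}. To our knowledge,
questions (i) and (ii) have stayed open. A quadratic sample size also appears for the
closely related sensitivities in instrumental variable regression (\citealp{GT};
\citealp[Corollary~2]{BHN}) and with errors in variables \citep{BRT}.

Nearly linear sample sizes are known when the population matrix is positive definite and
well conditioned. See \citet{LW} for $\ell_1$- and $\ell_2$-errors with noisy
covariates, \citet{JM} and \citet{BZ} for single coordinates in Gaussian regression, and
\citet{CLTZ} for the $\ell_\infty$-error with i.i.d.\ designs. In our main theorem $\G$
may be indefinite and singular, the noise is correlated with the covariates, and
identification is assumed only through the factor at the true support.

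Several ingredients have precedents. Repeated correction of a geometrically shrinking
error is used to build dual certificates by \citet{CT05} and, with fresh samples, in the
golfing scheme of \citet{Gross}. Lemma~\ref{lem:absorb} is a form of the
$\ell_1$-quotient property \citep{Woj}, and the inequality behind it resembles the
robust width property \citep{CM}. A constraint on the residual variance appears in
\citet{GT}, and our recentering is the variance reduction device of \citet{JZ}. The
lower bound hides an inner product between two undetectable sparse vectors, an idea of
\citet{CG}.

\subsection{Overview}

Section~\ref{sec:eff} defines the quantity that governs the sample size.
Section~\ref{sec:upper} presents the estimator and its finite-sample bound.
Section~\ref{sec:lower} contains the lower bounds. All proofs are collected in the
Appendix.

\section{Cone invertibility and effective sparsity}\label{sec:eff}

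We first recall where the quadratic requirement comes from. We then introduce the
quantity that takes the place of $s^2/\kappa^2$.

\subsection{Causal cone invertibility factor}

For $\xi\ge1$ and $1\le q\le\infty$ let
\[
 \cone_\xi=\{u:\|u_{S^c}\|_1\le\xi\|u_S\|_1\},\qquad
 \CCIF_{q,\xi}(S,\G)=\inf_{0\ne u\in\cone_\xi}\frac{|S|^{1/q}\|\G u\|_\infty}{\|u\|_q}.
\]
Theorem~4 of \citet{RBM} involves $\CCIF_{q,1}(S,\hat\G)$. By their Lemma~3, it differs
from $\CCIF_{q,1}(S,\G)$ by at most $2|S|\max_{k,l}|\hat\G_{kl}-\G_{kl}|$. This is of
order $|S|\sqrt{\log(p)/n}$, hence the quadratic requirement. As is customary for the
Lasso \citep{YZ}, we allow a slightly wider cone. From now on $\xi\in[1,3]$ is fixed and
$\CCIF_{1,\xi}(S,\G)>0$.

\subsection{Effective sparsity}

\begin{definition}
Let $\mathcal U_\xi=\{u\in\cone_\xi:\|\G u\|_\infty\le1\}$ and
\[
 s_1=\max_{u\in\mathcal U_\xi}\|u\|_1=\frac{|S|}{\CCIF_{1,\xi}(S,\G)},\qquad
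 s_*=\max\Big(s_1,\ \max_{u\in\mathcal U_\xi}\|u\|_\Sigma^2\Big).
\]
We call $s_*$ the effective sparsity.
\end{definition}
The coordinate vectors indexed by $S$ lie in $\mathcal U_\xi$, so
$1\le s_1\le s_*\le s_1^2$. The next result locates $s_*$ within this range.

\begin{proposition}\label{prop:eff}
Suppose that $|S|\le s$, $\CCIF_{q,\xi}(S,\G)\ge\kappa$ and
$\lambda_{\max}(\Sigma)\le\phi$, where $0<\kappa\le1\le\phi$. Then
$s_*\le16D/\kappa^2$, with $D$ as in \eqref{eq:threshold}.
\end{proposition}
A hidden variable that enters $\phi$ covariates with coefficients of order one creates
an eigenvalue of order $\phi$. Thus $\phi\asymp1$ rules out strong common causes,
whereas $\phi\ge s$ permits dense confounding as studied by \citet{Cevid}.

The importance of $s_*$ comes from the following inclusion. It relies on the symmetry of
$\G$, but not on its signature or rank.

\begin{lemma}\label{lem:absorb}
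Let $\xi>1$, $\xi'=(1+\xi)/2$, $\zeta=(\xi-1)/24$ and
$s_1'=\max_{u\in\mathcal U_{\xi'}}\|u\|_1\le s_1$. Then
\[
 B_\Sigma\ \subset\ \frac{\sqrt{s_*}}{\zeta}\Big(\G B_1+\frac{1}{s_1'}B_\infty\Big).
\]
\end{lemma}
So a violation of the equations $\Z=\G\beta$ that lies in $B_\Sigma$ can be almost
removed by moving $\beta$ a distance of order $\sqrt{s_*}$ in the $\ell_1$-norm.

\section{Causal Dantzig with correction steps}\label{sec:upper}

Section~\ref{sec:est} defines the estimator and Section~\ref{sec:bound} states the main
theorem. Section~\ref{sec:obs} treats the case of an observational environment.

\subsection{The estimator}\label{sec:est}

A Dantzig-type estimate satisfies the empirical equations up to the noise level
$\gamma\asymp\sqrt{\log(p)/n}$. Because it was fitted to the same data, it can violate
the population equations by much more. We will see that the excess lies in
$\gamma RB_\Sigma$, where $R$ is the $\ell_1$-distance to a vector that nearly solves
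the population equations. By Lemma~\ref{lem:absorb}, another near-solution then lies at
a distance of order $\gamma\sqrt{s_*}R$. If $\gamma\sqrt{s_*}$ is small, projecting on
the feasible set of fresh data therefore shrinks $R$ geometrically.

A \emph{batch} consists of $m$ observations from each environment. A \emph{working
equation} is given by an offset $c\in\R^p$ and a response $U^e$, which is either $Y^e$
or $X^e\tilde\beta$ for a given vector $\tilde\beta$. Put
\begin{align*}
 \psi(\beta)&=c+\E[(X^1)^\top(U^1-X^1\beta)]-\E[(X^2)^\top(U^2-X^2\beta)],\\
 \sigma_U(\beta)^2&=\E(U^1-X^1\beta)^2+\E(U^2-X^2\beta)^2 .
\end{align*}
Then $\psi(\beta+v)=\psi(\beta)-\G v$ and
$\sigma_U(\beta+v)\le\sigma_U(\beta)+\|v\|_\Sigma$. Let $\hat\psi$ and $\hat\sigma_U$ be
the versions computed on a batch. A \emph{step} from $b\in\R^p$, with tolerance $\mu$
and level $\rho$, solves the second-order cone program
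\begin{equation}\label{eq:step}
 \min_\beta\|\beta-b\|_1\quad\text{subject to}\quad
 \|\hat\psi(\beta)\|_\infty\le\mu,\quad\hat\sigma_U(\beta)\le2\rho .
\end{equation}
It returns the minimizer of least Euclidean norm, or $b$ if the program is infeasible.

Fix an integer $J\ge1$ and $\alpha\in(0,1)$. Form $3J$ disjoint batches with
$m=\lfloor n/(3J)\rfloor$, and set
\[
 L=\log(6pJ/\alpha),\qquad \gamma=c_0\sqrt{L/m},
\]
where $c_0=c_0(K)$ is the constant of Lemma~\ref{lem:dev}. A \emph{sweep} at level
$\rho$ starts at $b_0=0$. For $j=1,\dots,J$ it obtains $b_j$ by a step from $b_{j-1}$ on
an unused batch, with tolerance $\mu_j=(J+7j-6)\gamma\rho$. Its output is $b_J$.

\begin{definition}[Corrected causal Dantzig]
The estimator $\hat\beta$ is computed in three stages.
\begin{enumerate}
\item Let $\tilde\beta$ be the output of a sweep with $c=0$, $U^e=Y^e$ and
$\rho=2\sigma$.
\item Pool $J$ further batches and compute $c=\hat\Z-\hat\G\tilde\beta$ on them.
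\item Let $\hat\beta$ be the output of a sweep with this $c$, $U^e=X^e\tilde\beta$ and
$\rho=2\sigma J^{-3/2}$.
\end{enumerate}
\end{definition}
The last two stages serve to remove a factor $J^{3/2}$ from the error. The procedure
needs no knowledge of $S$, $s$, $q$, $\xi$, $\kappa$ or $\phi$.

\subsection{Finite-sample bound}\label{sec:bound}

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $\xi>1$ or $J=1$. There are constants
$C_1=C_1(K,\xi)$ and $C_2=C_2(K)$ with the following property. If
\begin{equation}\label{eq:n}
 n\ge C_1J^6\,s_*^{1-1/J}s_1^{2/J}\,L,
\end{equation}
then with probability at least $1-\alpha$ we have $\hat\beta-\beta^0\in\cone_\xi$ and
$\|\Z-\G\hat\beta\|_\infty\le C_2\sigma\sqrt{L/n}$. On this event,
\[
 \|\hat\beta-\beta^0\|_q\le\frac{C_2\,\sigma\,|S|^{1/q}}{\CCIF_{q,\xi}(S,\G)}
 \sqrt{\frac Ln}\qquad\text{for all }1\le q\le\infty .
\]
\end{theorem}

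For $J=1$ and $\xi=1$, condition \eqref{eq:n} reads $n\gtrsim s_1^2L$. Up to constants,
this case contains the guarantee that \citet{RBM} obtain from their Theorem~4 and
Lemma~3. As $J$ grows, the requirement moves from $s_1^2$ to $s_*$, while the constant
in the error bound stays the same. If $q\ge2$ and $\kappa,\phi$ are constants, the
powers of $s$ required for $J=1,2,3,\dots$ are $s^2,s^{3/2},s^{4/3},\dots$. A
logarithmic number of steps reaches the threshold \eqref{eq:threshold}.

\begin{corollary}\label{cor}
Let Assumption~\ref{ass} and the conditions of Proposition~\ref{prop:eff} hold with
$\xi>1$. Let $n\ge3$ and $p\ge\log n$, and choose $J=\lceil\log n\rceil$ and
$\alpha=1/p$. There is $C=C(K,\xi)$ such that $n\ge Cn^*\log^6n$ implies
$\|\hat\beta-\beta^0\|_q\le C\sigma r_n$ with probability at least $1-1/p$.
\end{corollary}
For $q=\infty$, thresholding $\hat\beta$ at $C\sigma r_n$ returns exactly the direct
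causes of $Y$, provided that their coefficients exceed $2C\sigma r_n$ in modulus.

\subsection{An observational environment}\label{sec:obs}

If $\delta^2\equiv0$ in the SEM, then $\G$ is positive semidefinite. It is positive
definite under the identifiability condition of \citet[Theorem~2]{RBM}. In this
situation the variance constraint in \eqref{eq:step} removes the influence of $\phi$ on
the $\ell_1$-error, and a single step is enough.

\begin{theorem}\label{thm:obs}
Let Assumption~\ref{ass} hold with $\G\succeq0$, and let $\xi>1$. Put
$L_0=\log(2p/\alpha)$. Let $\check\beta$ be the result of one step from $b=0$ on a batch
of size $n$, with $c=0$, $U^e=Y^e$, $\rho=\sigma$ and $\mu=c_0\sigma\sqrt{L_0/n}$. There
is $C=C(K,\xi)$ such that, if $n\ge Cs_1L_0$, then with probability at least $1-\alpha$
\[
 \|\check\beta-\beta^0\|_1\le C\sigma s_1\sqrt{L_0/n},\qquad
 (\check\beta-\beta^0)^\top\G(\check\beta-\beta^0)\le C\sigma^2s_1L_0/n .
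\]
If $\G\succeq\kappa\,\Id$, then $s_1\le16|S|/\kappa$, and on the same event
$\|\check\beta-\beta^0\|_q\le C\sigma\kappa^{-1}|S|^{1/q}\sqrt{L_0/n}$ for
$1\le q\le2$.
\end{theorem}

\section{Lower bounds}\label{sec:lower}

We now show that the threshold $n^*$ is a property of the problem rather than of the
estimator. We begin with two environments and then add a third.

\subsection{Two environments}

Consider all models that satisfy Assumption~\ref{ass} with $\sigma=1$ and the conditions
of Proposition~\ref{prop:eff}, with $n$ observations per environment. Let $\mathcal R_n$
be the infimum of all $x$ for which some estimator has $\ell_q$-error at most $x$ with
probability at least $4/5$ in each of these models. It is nonincreasing in $n$.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c_1>0$ such that the following holds for $s\ge64$,
$p\ge s^3$, $1\le q\le\infty$, $\phi\ge1$ and $0<\kappa\le1/2000$.
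\begin{enumerate}[(a)]
\item If $n\ge n_0:=\lceil s\log(p)/\kappa^2\rceil$, then
$\mathcal R_n\ge c_1r_n\big(1+\sqrt{n^*/n}\big)$.
\item For every $n$, $\mathcal R_n\ge c_1s^{1/q-1/2}\big(p^{s/(12n)}-1\big)^{1/2}$.
\end{enumerate}
Both bounds already hold for Gaussian SEMs with additive interventions. In (b), one
environment can be taken to be observational.
\end{theorem}

Part (a) is the new statement. Part (b) is a known effect in sparse regression
\citep{Ver}, included to cover very small samples.

In the range of Corollary~\ref{cor}, the theorem gives $\mathcal R_n\asymp r_n$,
including the dependence on $\kappa$. On the other hand, for fixed $\kappa$,
\[
 \mathcal R_n/r_n\to\infty\qquad\text{along every sequence with } n/n^*\to0 .
\]
To see this, pass to subsequences. Use (a) if $n\ge n_0$, use (b) if $n/n_0\to0$, and
use $\mathcal R_n\ge\mathcal R_{n_0}$ together with (a) if $n<n_0$ and $n\asymp n_0$.
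In particular, the quadratic requirement of \citet{RBM} cannot be relaxed for $q=1$ or
under dense confounding. For $q>1$ and $\phi\le s^{a}$ with $a<1$, it is too strict by a
power of $s$. Comparison with Theorem~\ref{thm:obs} shows that for $q=1$ an
observational environment lowers the threshold by a factor of $s$.

\subsection{More than two environments}

For three environments, \citet[Remark~2]{RBM} replace $\|\G u\|_\infty$ in the
definition of the factor by $\max_e\|\G^eu\|_\infty$, where
$\G^e=\Sigma^e-\frac12\sum_{f\ne e}\Sigma^f$. The stacked system is not symmetric, so
Lemma~\ref{lem:absorb} does not apply. The next result shows that this obstacle is real.

\begin{proposition}\label{prop:three}
Define $\mathcal R_n$ over the Gaussian SEMs with additive interventions and three
environments for which $|S|\le s$, the factor just described is at least $\kappa$, and
$\lambda_{\max}(\Sigma^e)\le1$ and $\E(Y^e-X^e\beta^0)^2\le1$ for all $e$. Then (a) and
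(b) of Theorem~\ref{thm:lower} hold for every $q$ with $n^*=s^2\log(p)/\kappa^2$.
\end{proposition}

\section{Discussion}

The causal cone invertibility factor determines the best possible error in large
samples. A second quantity, the effective sparsity, controls when that error becomes
attainable. Its worst case ranges from $s$ to $s^2$, depending on the loss and on the
strength of hidden confounding. The design matters as well. An observational environment
can bring the threshold down to $s\log p$, whereas identification that is spread over
three environments can raise it to $s^2\log p$.

Some gaps remain. The upper and lower thresholds differ by a factor $\log^6n$. Below the
threshold we show that the rate \eqref{eq:rate} fails, but we do not determine the
minimax rate there. For $J>1$ we need $\xi>1$, although $\xi$ may be arbitrarily close
to one. As in \citet{RBM}, the tuning uses an upper bound on the noise level. Finally,
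the constants were chosen for short proofs, and we make no claim about performance at
moderate sample sizes.

\section{Appendix}

We repeatedly use that one compact convex set contains another if and only if its
support function is at least as large.

\subsection{Proofs for Section~\ref{sec:eff}}

\subsubsection{Proof of Proposition~\ref{prop:eff}}

\begin{proof}
Let $u\in\mathcal U_\xi$. Then $\|u\|_q\le s^{1/q}/\kappa$ and
$\|u\|_1\le4\|u_S\|_1\le4s/\kappa$. Since $1\le\bar q\le q$, H\"older's inequality gives
$\|u\|_{\bar q}\le4s^{1/\bar q}/\kappa$. The matrix $\Sigma^{1/2}$ has norm at most $1$
from $\ell_1$ to $\ell_2$ and at most $\sqrt\phi$ from $\ell_2$ to $\ell_2$. By the
Riesz--Thorin theorem, $\|u\|_\Sigma\le\phi^{1-1/\bar q}\|u\|_{\bar q}$. We also have
$\|u\|_\Sigma\le\|u\|_1\le4s/\kappa$. The smaller of the two bounds gives
$\|u\|_\Sigma^2\le16D/\kappa^2$. Finally, $s_1\le4s/\kappa\le16D/\kappa^2$ because
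$D\ge s$.
\end{proof}

\subsubsection{Proof of Lemma~\ref{lem:absorb}}

\begin{lemma}\label{lem:cone}
Let $\xi>1$ and $\|d\|_1\le\zeta\|v\|_1$. If $v\in\cone_1$, then $v+d\in\cone_{\xi'}$.
If $v\in\cone_{\xi'}$, then $v+d\in\cone_\xi$.
\end{lemma}
\begin{proof}
Let $(x,y)$ be $(1,\xi')$ or $(\xi',\xi)$, so that $y-x=12\zeta$ and $y\le3$. For
$v\in\cone_x$ we have $\|v_S\|_1\ge\|v\|_1/4$. Therefore
\[
 y\|(v+d)_S\|_1-\|(v+d)_{S^c}\|_1\ge(y-x)\|v_S\|_1-y\|d\|_1
 \ge3\zeta\|v\|_1-3\|d\|_1\ge0 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:absorb}]
Choose $u\in\mathcal U_{\xi'}$ with $\|u\|_1=s_1'$. Given $w\in\R^p$, put
$x=\|w\|_1/(\zeta s_1')$. By Lemma~\ref{lem:cone}, both vectors $xu\pm w$ lie in
$\cone_\xi$. Every $v\in\cone_\xi$ satisfies
$\|v\|_\Sigma\le\sqrt{s_*}\|\G v\|_\infty$. Hence
\[
 \|w\|_\Sigma\le\max_\pm\|xu\pm w\|_\Sigma\le\sqrt{s_*}\big(\|\G w\|_\infty+x\big)
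 \le\frac{\sqrt{s_*}}{\zeta}\Big(\|\G w\|_\infty+\frac{\|w\|_1}{s_1'}\Big).
\]
As $\G$ is symmetric, $w\mapsto\|\G w\|_\infty$ is the support function of $\G B_1$.
So the two ends of the display are the support functions of the two sets in the lemma.
\end{proof}

\subsection{Proofs for Section~\ref{sec:upper}}

\subsubsection{Analysis of one step}

We use the following result of \citet[Theorem~1.4 in the arXiv version]{LMPV}. Let $M$
have $m$ independent rows $M_i$ with $\E M_i^\top M_i=\Id$ and
$\|M_ix\|_{\psi_2}\le K\|x\|_2$ for all $x$. Then, for every bounded set $T$ and every
$t\ge0$, with probability at least $1-e^{-t^2}$,
\begin{equation}\label{eq:lmpv}
 \sup_{x\in T}\big|\|Mx\|_2-\sqrt m\|x\|_2\big|
 \le CK^2\Big(\E\sup_{x\in T}g^\top x+t\sup_{x\in T}\|x\|_2\Big).
\end{equation}
Here $g$ is a standard Gaussian vector and $C$ is an absolute constant.

\begin{lemma}\label{lem:dev}
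There is $c_0=c_0(K)\ge1$ with the following property. Fix a working equation, a vector
$\beta^*$ and $\alpha'\in(0,1)$. Consider a batch of size $m$ with
$\gamma:=c_0\sqrt{\log(2p/\alpha')/m}\le1$. With probability at least $1-\alpha'$,
\begin{equation}\label{eq:dev1}
 \|\hat\psi(\beta^*)-\psi(\beta^*)\|_\infty\le\gamma\sigma_U(\beta^*),\qquad
 \hat\sigma_U(\beta^*)\le2\sigma_U(\beta^*),
\end{equation}
and, for all $v\in\R^p$,
\begin{align}
 \|v\|_\Sigma&\le\|v\|_{\hat\Sigma}+\gamma\|v\|_1/2,\label{eq:dev2}\\
 (\hat\G-\G)v&\in\big(\gamma\|v\|_{\hat\Sigma}+\gamma^2\|v\|_1\big)B_\infty
 +\gamma\|v\|_1B_\Sigma .\label{eq:dev3}
\end{align}
\end{lemma}
\begin{proof}
The variables $X^e_k(U^e-X^e\beta^*)$ and $(U^e-X^e\beta^*)^2$ have subexponential norms
at most $K^2\sigma_U(\beta^*)$ and $K^2\sigma_U(\beta^*)^2$. For $c_0$ large,
Bernstein's inequality and a union bound give \eqref{eq:dev1} with probability at least
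$1-\alpha'/2$.

Apply \eqref{eq:lmpv} to the rows $X^e(\Sigma^e)^{-1/2}$ and the set
$T=(\Sigma^e)^{1/2}B_1$. This set has radius at most $1$ and Gaussian width at most
$\sqrt{2\log(2p)}$. For $c_0$ large we get, with probability at least $1-\alpha'/2$,
\[
 \big|\|v\|_{\hat\Sigma^e}-\|v\|_{\Sigma^e}\big|\le\gamma\|v\|_1/4
 \qquad\text{for all $v$ and }e=1,2 .
\]
This implies \eqref{eq:dev2}, and also
$|v^\top(\hat\G-\G)v|\le\gamma\|v\|_1\|v\|_\Sigma+\gamma^2\|v\|_1^2/8$. Apply the last
bound to $v\pm w$ with $\|v\|_1=\|w\|_1=1$, polarize and rescale. For all $v$ and $w$,
\[
 w^\top(\hat\G-\G)v\le\big(\gamma\|v\|_\Sigma+\gamma^2\|v\|_1/4\big)\|w\|_1
 +\gamma\|v\|_1\|w\|_\Sigma .
\]
Inserting \eqref{eq:dev2} and comparing support functions gives \eqref{eq:dev3}.
\end{proof}

\begin{lemma}\label{lem:step}
Let $b'$ be the result of the step \eqref{eq:step}, and put $h=\gamma\rho$. Suppose that
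$\|\psi(\beta^*)\|_\infty\le\mu-h$ and $\sigma_U(\beta^*)\le\rho$. Write
$R=\|b'-\beta^*\|_1$. On the event of Lemma~\ref{lem:dev} we have
$\|b'-b\|_1\le\|\beta^*-b\|_1$, $\|b'-\beta^*\|_\Sigma\le4\rho+\gamma R$ and
\begin{equation}\label{eq:res}
 \psi(b')\in(\mu+5h+\gamma^2R)B_\infty+\gamma RB_\Sigma .
\end{equation}
\end{lemma}
\begin{proof}
By \eqref{eq:dev1}, $\beta^*$ is feasible. This gives the first claim. For
$v=b'-\beta^*$ we have
$\|v\|_{\hat\Sigma}\le\hat\sigma_U(b')+\hat\sigma_U(\beta^*)\le4\rho$, and
\eqref{eq:dev2} gives the second claim. The third follows from \eqref{eq:dev1},
\eqref{eq:dev3} and the identity
\[
 \psi(b')=\hat\psi(b')+\big(\psi(\beta^*)-\hat\psi(\beta^*)\big)+(\hat\G-\G)v .\qedhere
\]
\end{proof}
If $b=0$ and $\beta^*=\beta^0$, the first claim reads $\|b'\|_1\le\|\beta^0\|_1$. Then
$\|b'_{S^c}\|_1\le\|\beta^0\|_1-\|b'_S\|_1\le\|(b'-\beta^0)_S\|_1$, so that
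$b'-\beta^0\in\cone_1$.

\subsubsection{Analysis of one sweep}

Write $\bar s=s_*^{1-1/J}s_1^{2/J}\ge s_*$. In the case $\xi=1$, $J=1$ we set $\zeta=1$.

\begin{lemma}\label{lem:sweep}
Fix a working equation with $\|\psi(\beta^0)\|_\infty\le J\gamma\rho$ and
$\sigma_U(\beta^0)\le\rho/2$. Suppose that $32J\gamma\sqrt{\bar s}\le\zeta^2$. With
probability at least $1-\alpha/3$, a sweep at level $\rho$ satisfies
\[
 b_J-\beta^0\in\cone_\xi,\qquad\|\G(b_J-\beta^0)\|_\infty\le25J\gamma\rho .
\]
\end{lemma}
\begin{proof}
Put $h=\gamma\rho$. We use Lemma~\ref{lem:dev} with $\alpha'=\alpha/(3J)$.

First let $J=1$. Lemma~\ref{lem:step} applies with $\beta^*=\beta^0$ and $\mu_1=2h$.
Thus $u=b_1-\beta^0\in\cone_1$. From $\G u=\psi(\beta^0)-\psi(b_1)$ and
$B_\Sigma\subset B_\infty$ we get
$\|\G u\|_\infty\le8h+2\gamma\|u\|_1\le8h+2\gamma s_1\|\G u\|_\infty$. Since
$\gamma s_1\le1/32$, the claim follows.

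Now let $\xi>1$, and put $\theta=\gamma\sqrt{s_*}/\zeta\le\zeta/(32J)$. Note that
$\gamma^2s_1'\le\theta^2\le\theta$. We construct comparison points $\beta^*_j$, each
depending only on the first $j$ batches of the sweep, such that
\begin{equation}\label{eq:ind}
 \|\psi(\beta_j^*)\|_\infty\le(J+7j)h,\qquad\sigma_U(\beta_j^*)\le\rho .
\end{equation}
We start with $\beta_0^*=\beta^0$. Batch $j$ is independent of $\beta^*_{j-1}$, so the
event of Lemma~\ref{lem:dev} for this batch and this point has conditional probability
at least $1-\alpha'$. If one of these events fails, we set all later comparison points
to $\beta^0$. We work on the intersection of the $J$ events.

\emph{Construction.} Assume \eqref{eq:ind} up to index $j-1$. Then
Lemma~\ref{lem:step} applies to step $j$ with $\beta^*=\beta^*_{j-1}$. Put
$R_j=\|b_j-\beta^*_{j-1}\|_1$. By Lemma~\ref{lem:absorb},
\[
 \gamma R_jB_\Sigma\subset\theta R_j\G B_1+(\theta R_j/s_1')B_\infty .
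\]
In view of \eqref{eq:res}, there is a vector $d_j$ with
\begin{equation}\label{eq:d}
 \|d_j\|_1\le\theta R_j,\qquad
 \|\psi(b_j+d_j)\|_\infty\le\mu_j+5h+2\theta R_j/s_1' .
\end{equation}
We take the one of least Euclidean norm and set $\beta_j^*=b_j+d_j$.

\emph{Size of $R_j$.} We have $b_1-\beta^0\in\cone_1$. Hence
$\beta_1^*-\beta^0\in\cone_{\xi'}$ by Lemma~\ref{lem:cone}. By \eqref{eq:d} and
$\mu_1=(J+1)h$,
\[
 (1-\theta)R_1\le\|\beta_1^*-\beta^0\|_1\le s_1'\|\G(\beta_1^*-\beta^0)\|_\infty
 \le s_1'(2J+6)h+2\theta R_1 .
\]
So $R_1\le16Jhs_1'$. For $2\le i\le j$, Lemma~\ref{lem:step} gives
$\|b_i-b_{i-1}\|_1\le\|d_{i-1}\|_1$, and therefore
$R_i\le2\|d_{i-1}\|_1\le2\theta R_{i-1}$. Altogether,
\begin{equation}\label{eq:R}
 R_j\le(2\theta)^{j-1}R_1\le(2\theta)^{j-1}\,16Jhs_1' .
\end{equation}

\emph{Induction step.} By \eqref{eq:R} we have $2\theta R_j/s_1'\le32J\theta h\le h$.
Now \eqref{eq:d} gives $\|\psi(\beta^*_j)\|_\infty\le\mu_j+6h=(J+7j)h$, which is the
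first part of \eqref{eq:ind}. Both $b_j$ and $\beta_j^*$ have $\ell_1$-distance at most
\[
 \sum_{i\le j}\|d_i\|_1\le2\theta R_1\le\zeta\|b_1-\beta^0\|_1
\]
from $b_1$. By Lemma~\ref{lem:cone}, $b_j-\beta^0$ and $\beta_j^*-\beta^0$ lie in
$\cone_\xi$. Consequently
\[
 \|\beta_j^*-\beta^0\|_\Sigma\le\sqrt{s_*}\,\|\G(\beta_j^*-\beta^0)\|_\infty
 \le9J\gamma\rho\sqrt{s_*}\le\rho/2,
\]
which gives the second part of \eqref{eq:ind}.

\emph{The last step.} By \eqref{eq:R} and $s_*^{(J-1)/2}s_1=\bar s^{J/2}$,
\[
 \gamma R_J\le16Jh\,(2\theta)^{J-1}\gamma s_1
 \le16Jh\,\big(2\gamma\sqrt{\bar s}/\zeta\big)^J\le16Jh .
\]
Moreover $\gamma^2R_J\le\theta R_J/s_1'\le h$. So \eqref{eq:res} and
$B_\Sigma\subset B_\infty$ give $\|\psi(b_J)\|_\infty\le\mu_J+6h+16Jh=24Jh$. Adding
$\|\psi(\beta^0)\|_\infty\le Jh$ finishes the proof.
\end{proof}

\subsubsection{Proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor}}

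\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $C_1=15000\,c_0^2\zeta^{-4}$. Then $m\ge n/(6J)$, so
$\gamma^2\le6c_0^2JL/n$, and \eqref{eq:n} implies
$50J^{5/2}\gamma\sqrt{\bar s}\le\zeta^2$.

In the first stage $\psi(\beta^0)=0$ and $\sigma_U(\beta^0)\le\sigma=\rho/2$. By
Lemma~\ref{lem:sweep}, with probability at least $1-\alpha/3$,
\begin{equation}\label{eq:pilot}
 \|\tilde\beta-\beta^0\|_\Sigma\le\sqrt{s_*}\cdot50J\gamma\sigma\le\sigma J^{-3/2}.
\end{equation}
In particular $\sigma_Y(\tilde\beta)\le2\sigma$. Condition on the first stage and apply
Lemma~\ref{lem:dev} at $\tilde\beta$ to the pooled batch of size $Jm$. With probability
at least $1-\alpha/3$,
\begin{equation}\label{eq:offset}
 \|c-(\Z-\G\tilde\beta)\|_\infty\le2\sigma\gamma/\sqrt J .
\end{equation}
Now condition on the first two stages. In the third stage $\rho=2\sigma J^{-3/2}$ and
\[
 \psi(\beta^0)=c+\G(\tilde\beta-\beta^0)=c-(\Z-\G\tilde\beta),\qquad
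 \sigma_U(\beta^0)=\|\tilde\beta-\beta^0\|_\Sigma .
\]
So \eqref{eq:offset} and \eqref{eq:pilot} are exactly the hypotheses of
Lemma~\ref{lem:sweep} on the working equation. With probability at least $1-\alpha/3$ we
obtain $\hat\beta-\beta^0\in\cone_\xi$ and
\[
 \|\G(\hat\beta-\beta^0)\|_\infty\le50\sigma\gamma/\sqrt J
 \le50\sqrt6\,c_0\,\sigma\sqrt{L/n}.
\]
The $\ell_q$-bounds follow from the definition of $\CCIF_{q,\xi}(S,\G)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor}]
For $C$ large, Proposition~\ref{prop:eff} gives $s_1\le s_*\le16D/\kappa^2\le n$. Hence
$\bar s\le s_*s_1^{1/J}\le3s_*$. Also $L=\log(6p^2J)$ is at most a constant multiple of
$\log p$. So \eqref{eq:n} holds, and Theorem~\ref{thm:main} gives the claim.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:obs}}

\begin{proof}
Let $\gamma=c_0\sqrt{L_0/n}$. For $C$ large we have $4\gamma^2s_1\le\zeta$. Put
$u=\check\beta-\beta^0$, $R=\|u\|_1$ and $Q=u^\top\G u$. On the event of
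Lemma~\ref{lem:dev}, Lemma~\ref{lem:step} with $\beta^*=\beta^0$ gives $u\in\cone_1$ and
\begin{equation}\label{eq:Q}
 Q=-u^\top\psi(\check\beta)\le(6\gamma\sigma+\gamma^2R)R+\gamma R\|u\|_\Sigma
 \le10\gamma\sigma R+2\gamma^2R^2 .
\end{equation}
If $Q=0$, then $\G u=0$ and so $u=0$. Otherwise put $\nu=Q/(2\zeta R)$, and let $u'$
minimize the convex function $v\mapsto\frac12v^\top\G v+\nu\|v-u\|_1$. The optimality
condition gives $\|\G u'\|_\infty\le\nu$. Comparison with $v=u$ gives
$\|u'-u\|_1\le Q/(2\nu)=\zeta R$. So $u'\in\cone_\xi$ by Lemma~\ref{lem:cone}, and
$R/2\le\|u'\|_1\le s_1\nu$. That is, $R^2\le s_1Q/\zeta$.

The last term of \eqref{eq:Q} is therefore at most $Q/2$, so $Q\le20\gamma\sigma R$.
This yields $R\le20\gamma\sigma s_1/\zeta$ and $Q\le400\gamma^2\sigma^2s_1/\zeta$.

If $\G\succeq\kappa\,\Id$, every $v\in\mathcal U_\xi$ satisfies
$\|v\|_1^2\le16|S|\|v\|_2^2\le16|S|\|v\|_1/\kappa$. Hence $s_1\le16|S|/\kappa$. The case
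$q=2$ follows from $\|u\|_2^2\le Q/\kappa$, and $1<q<2$ from H\"older's inequality.
\end{proof}

\subsection{Proofs for Section~\ref{sec:lower}}

\subsubsection{Proof of Theorem~\ref{thm:lower}}

\begin{proof}
It suffices to treat $\xi=3$, which gives the smallest class.

\textbf{Part (a).} Replace $s$ by $\lfloor s/2\rfloor$, and then $\phi$ by
$\min(\lfloor\phi\rfloor,s)$. This changes $r_n$ and $n^*$ by bounded factors. So we may
assume that $\phi\le s$ is an integer, that $p\ge(2s)^3$, and that sets $S$ of size up
to $2s$ are allowed. Let $r=\phi$ if $q\le2$ and $r=s$ if $q>2$. Put
\[
 \ell=\sqrt{\phi/r},\qquad\tau=s^{-1/q}r^{1/q-1},\qquad\bar\kappa=2000\kappa,\qquad
 \omega^2=\frac{\log p}{32n\bar\kappa^2},\qquad\Lambda=\omega\sqrt D .
\]
Then $\ell\le1$, $\tau s\ge1$, $\ell/\tau=\sqrt D$, $\bar\kappa\le1$ and
$s\omega^2\le1/4$. Let $\chi=1$ if $\Lambda\ge19$, and $\chi=0$ otherwise.

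\emph{Step 1: the linear systems.} Partition the covariates into blocks $H,V,N_+,N_-$
with $|H|=r$, $|V|=s$ and $|N_\pm|\ge sk_0$, where $k_0=\lceil p/(3s)\rceil$. Write
$N=N_+\cup N_-$. Let $T$ range over the subsets of $\{1,\dots,s\}\times\{1,\dots,k_0\}$
with exactly one element in each of the $s$ rows. Fix a copy of this grid in $N_+$ and
one in $N_-$, and let $T_+$ and $T_-$ be the copies of $T$.

Let $\bar u_H$ and $\bar u_V$ denote block averages. For a vector $g$ supported on
$N_+$, define a symmetric matrix $\Gamma$ by
\[
 (\Gamma u)_k=\begin{cases}
 u_k-\bar u_H+\tau s\,\bar u_V+g^\top u,&k\in H,\\
 u_k-\bar u_V+\tau r\,\bar u_H,&k\in V,\\
 \pm u_k+g_k\,r\,\bar u_H,&k\in N_\pm .
 \end{cases}
\]
We compare the following models:
\[
\begin{array}{llll}
 \text{model }0:&g=0,&\beta^0=\chi\Lambda\omega\one_V,&S=V,\\
 \text{model }T:&g=\chi\ell\omega\one_{T_+},&\beta^0=\omega(\one_{T_+}+\one_{T_-}),
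 &S=T_+\cup T_- .
\end{array}
\]
Put $z=\Gamma\beta^0$. Since $\tau\Lambda=\ell\omega$, we have
$z=\chi\ell s\omega^2\one_H$ in model $0$, and
$z=\chi\ell s\omega^2\one_H+\omega(\one_{T_+}-\one_{T_-})$ in model $T$. In all models
$z^\top\beta^0=0$. The $\ell_q$-distance between the coefficient vectors of model $0$
and of any model $T$ is at least
\begin{equation}\label{eq:sep}
 \omega s^{1/q}\max(1,\chi\Lambda)\ge\omega s^{1/q}(1+\Lambda)/20 .
\end{equation}

\emph{Step 2: the distributions.} Define the $(p+1)\times(p+1)$ matrices
\[
 \Omega=\Id+\ell^2\one_H\one_H^\top-\Big(\frac1s-\frac1D\Big)\one_V\one_V^\top,\qquad
 \Delta=\begin{pmatrix}\Gamma&z\\z^\top&0\end{pmatrix}.
\]
Let $(X^e,Y^e)$ be centered Gaussian with covariance matrix
\[
 \Omega^1=(\Omega+\bar\kappa\Delta/10)/5,\qquad\Omega^2=\Omega/5 .
\]
The vectors $\one_H$ and $\one_V$ are eigenvectors of $\Omega$ with eigenvalues $1+\phi$
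and $s/D$. All other eigenvalues equal one. So $\|\Omega^{-1/2}\one_H\|_2\le1/\ell$ and
$\|\Omega^{-1/2}\one_V\|_2=\ell/\tau$. Split $\Omega^{-1/2}\Delta\Omega^{-1/2}$ into its
block diagonal and its parts in the positions $(H,V)$, $(H,N)$, $(H,Y)$ and $(N,Y)$,
each with its transpose. Their operator norms are at most $1$, $1$, $\omega\sqrt s$,
$s\omega^2$ and $\omega\sqrt{2s}$. The sum is at most $5$, so
\begin{equation}\label{eq:sandwich}
 \Omega/10\preceq\Omega^1\preceq3\Omega/10 .
\end{equation}
Thus the distributions exist, $\Sigma_{kk}\le1$ and
$\lambda_{\max}(\Sigma)\le(1+\phi)/2\le\phi$.

The vector $(-\beta^0,1)$ lies in the kernel of $\Delta$. Hence
$\varepsilon^e=Y^e-X^e\beta^0$ has the same variance and the same covariance with $X^e$
in both environments. That variance is $(1+\chi s^2\omega^4)/5$ in model $0$ and
$(1+2s\omega^2)/5$ in model $T$, so Assumption~\ref{ass} holds with $\sigma=1$.
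Regressing $X^e$ on $\varepsilon^e$ gives $X^e=\varepsilon^ea^\top+\delta^e$, where $a$
does not depend on $e$ and $\delta^e$ is independent of $\varepsilon^e$. Together with
$Y^e=X^e\beta^0+\varepsilon^e$, this is an SEM with additive interventions.

\emph{Step 3: the invertibility factor.} Let $u\in\cone_3$ with
$\|\Gamma u\|_\infty\le1$. Averaging the rows in $V$ and the rows in $H$ gives
\begin{equation}\label{eq:avg}
 |\bar u_H|\le\frac1{\tau r}=(s/r)^{1/q},\qquad|\tau s\,\bar u_V+g^\top u|\le1 .
\end{equation}
It also shows that every entry of $u$ in $H$ or $V$ is within $2$ of its block average.
Hence $\|u_H\|_q\le3s^{1/q}$. We claim that
\begin{equation}\label{eq:claim}
 \|u_{H^c}\|_\infty\le20,\qquad\|u\|_1\le24s .
\end{equation}
If $g=0$, then $|\bar u_V|\le1$ and all entries outside $H$ are at most $3$ in modulus.
So $\|u\|_1\le4\|u_S\|_1\le24s$.

If $g\ne0$, we are in a model $T$ with $\Lambda\ge19$. Put
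$y=\ell\omega r|\bar u_H|$. The rows in $N$ give $\|u_N\|_\infty\le1+y$ and
$|g^\top u|\ge\ell\omega s(y-1)$. The cone condition gives
$s|\bar u_V|\le3\|u_S\|_1\le6s(1+y)$. By \eqref{eq:avg} and $\tau s\ge1$,
\[
 \ell\omega s(y-1)\le1+6\tau s(1+y)\le\tau s(7+6y).
\]
This says $\Lambda(y-1)\le7+6y$, which forces $y\le2$. Therefore $\|u_N\|_\infty\le3$
and $|\bar u_V|\le18$, and \eqref{eq:claim} follows.

By \eqref{eq:claim}, $\|u_{H^c}\|_q\le24s^{1/q}$, so $\|u\|_q\le27s^{1/q}$. As
$\G=\bar\kappa\Gamma/50$ and $|S|\ge s$, we conclude that
$\CCIF_{q,3}(S,\G)\ge\bar\kappa/1350\ge\kappa$.

\emph{Step 4: the models cannot be told apart.} Environment $2$ has the same law in all
models. In environment $1$, the vectors $X_N$ and $(X_H,X_V,Y)$ have the same marginal
laws in all models, and they are independent in model $0$. Whiten both vectors, and let
$C_T$ be their cross-covariance matrix in model $T$. It has rank at most two. Since
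$X_N$ has diagonal covariance, the rows of $C_T$ vanish outside $T_+\cup T_-$. By
\eqref{eq:sandwich}, each row has Euclidean norm at most
$10\cdot(\bar\kappa/50)\cdot2\omega\le\bar\kappa\omega$. Therefore
\[
 \|C_T^\top C_{T'}\|_{\mathrm{op}}\le2\bar\kappa^2\omega^2|T\cap T'|\le1/2 .
\]
Let $f_E$ be the density of $\mathcal N(0,\Id+E)$. For symmetric $E,E'$ of operator norm
less than one, a Gaussian integral gives
$\int f_Ef_{E'}/f_0=\det(\Id-EE')^{-1/2}$. We apply this with the off-diagonal blocks
$C_T$ and $C_{T'}$. Write $P_0$ and $P_T$ for the laws of the data. Using the rank bound
and $(1-x)^{-2}\le e^{4x}$ for $0\le x\le1/2$,
\[
 \int\frac{dP_T\,dP_{T'}}{dP_0}=\det(\Id-C_T^\top C_{T'})^{-n}
 \le\exp\big(8n\bar\kappa^2\omega^2|T\cap T'|\big)=p^{|T\cap T'|/4}.
\]
For independent uniform $T$ and $T'$, the overlap $|T\cap T'|$ is binomial with
parameters $s$ and $1/k_0$. So the uniform mixture $\bar P$ of the $P_T$ satisfies
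\[
 \int\frac{(d\bar P)^2}{dP_0}\le\big(1+p^{1/4}/k_0\big)^s\le\exp(3s^2p^{-3/4})\le2 .
\]
The total variation distance between $\bar P$ and $P_0$ is thus at most $1/2$. Every
test between them has an error probability of at least $1/4$. Hence, for every
estimator, there is a model in which its error is at least half of \eqref{eq:sep} with
probability at least $1/4$. Since $\omega s^{1/q}\asymp r_n$ and
$\Lambda\asymp\sqrt{n^*/n}$, this proves (a).

\textbf{Part (b).} Return to the original $s$. Take centered Gaussian covariates with
$\Sigma^1=\frac23\Id$ and $\Sigma^2=\frac13\Id$, and independent $\mathcal N(0,1/2)$
noise in $Y$. Environment $2$ can be regarded as observational, and
$\CCIF_{q,3}(S,\G)\ge1/12$ for every $S$.

Form $s$ groups of $k_1=\lfloor p/s\rfloor$ covariates, and consider supports with one
element in each group. At most $2^sk_1^{s/2}$ of them differ from a given one in fewer
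than $s/2$ groups. A greedy choice yields at least $(\sqrt{k_1}/2)^s\ge p^{s/4}$
supports that differ pairwise in at least $s/2$ groups. Here we used $p\ge s^3$ and
$s\ge64$. Let $\beta^0=a\one_S$, with $S$ uniform among these supports and
$a^2=(p^{s/(12n)}-1)/(2s)$. These vectors have pairwise $\ell_q$-distance at least
$as^{1/q}$.

The covariates are independent of $S$, and each response carries at most
$\frac12\log(1+2sa^2)$ nats of information about it. With up to $3n$ observations, the
mutual information is at most $\frac18s\log p$. By Fano's inequality, every estimator
has error at least $as^{1/q}/2$ with probability at least $1/4$ for some $S$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:three}}

\begin{proof}
Since $\G^e-\G^f=\frac32(\Sigma^e-\Sigma^f)$, we have
\[
 \max_e\|\G^eu\|_\infty\ge\tfrac34\max_{e,f}\|(\Sigma^e-\Sigma^f)u\|_\infty .
\]
For (b), add a copy of environment $2$ to the models above.

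For (a), use the construction above with the parameters belonging to $q=1$ and $\phi=1$,
that is, $r=\ell=1$, $\tau=1/s$ and $D=s^2$. Add a third environment with covariance
matrix
\[
 \Omega^3=(\Omega+\bar\kappa\one_H\one_H^\top/10)/5 .
\]
It has the same law in all models, so Step 4 is unchanged. Because $\beta^0$ vanishes on
$H$, Step 2 carries over, and all $\Sigma^e$ have eigenvalues at most $3/5$.

In Step 3, suppose that $u\in\cone_3$ and
$\max_{e,f}\|(\Sigma^e-\Sigma^f)u\|_\infty\le\bar\kappa/50$. Then
$\|\Gamma u\|_\infty\le1$, so \eqref{eq:claim} holds. In addition, the single entry of
$u_H$ is now at most $1$ in modulus. Hence $\|u\|_q\le25s^{1/q}$ for every $q$, and the
factor is at least $\frac34\cdot\bar\kappa/1250\ge\kappa$. The separation \eqref{eq:sep}
also holds for every $q$, now with $\Lambda=s\omega$.
\end{proof}

\end{document}
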